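# The local block bootstrap for all weights at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the local block bootstrap, computed from one path of length $T$ of a locally stationary process, estimates the distributions of all weighted sums at the same time. We show that it does, in Mallows distance and uniformly over the unit ball of $\mathbb R^T$, provided that the grid of blocks is shifted at random. Under mild side conditions, this happens if and only if the blocklength $L$ and the window $W$ satisfy $L\log T=o(W)$. The process may be noncausal, nonlinear and Hilbert space valued. Moments of order $2+\delta$ suffice, and the sums need not be asymptotically normal. Without the random shift, the bootstrap can fail even for a single sequence of weights.

*2020 Mathematics Subject Classification*: 62G09, 62M10, 60E15

## 1 Introduction

Many statistics of a nonstationary time series $X_{1,T},\dots,X_{T,T}$ have the form $\sum_t w_tf(X_{t,T})$. Kernel estimators, Fourier and wavelet coefficients and aggregated losses are examples. Resampling produces one pseudo-series, which is then used for many weight vectors $w$, often chosen after inspecting the data. Bootstrap theory usually treats one deterministic sequence of weights, or a family small enough to admit a Gaussian approximation.

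The local block bootstrap of Paparoditis and Politis (2002) and Dowla et al. (2013) replaces each block of $L$ observations by a block at most $W$ time units away. Beering and Leucht (2022), henceforth BL, study it for time-varying linear processes. Their framework is unusual in imposing no regularity on the weights: only their sign, their size and the number of nonzero ones are restricted. This suggests a question. *Is the bootstrap correct for all weights simultaneously, on a single event of probability tending to one?* For real data, this means estimating a distribution on $\mathbb R^T$ in max-sliced Wasserstein distance from one observation.

We show that the answer is yes after one change to the algorithm, and we determine the exact price. For each single sequence of weights, $L=o(W)$ suffices. For all weights at once, $L\log T=o(W)$ is necessary and sufficient. The change is a random shift of the block grid, in the spirit of the random cut points of Politis and Romano (1994). It cannot be omitted: Example 4.2 shows that the bootstrap limit theorems of BL need an additional condition on the weights.

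The closest results we know are of three kinds. Palm and Nagler (2025) and Heinrichs and Rodríguez (2026) justify multiplier bootstraps for nonstationary empirical and partial sum processes under entropy conditions. These are Gaussian approximations, so they cannot cover the unit ball, which contains the coordinate vectors. Uniformity over the unit ball is known for *variances*, where it amounts to covariance estimation in operator norm; see McMurry and Politis (2010), Xiao and Wu (2012) and, under local stationarity, Dette and Wu (2022). In particular, Xiao and Wu find a logarithmic factor like ours for stationary series with more than four moments. Uniformity for *distributions* was obtained by Bartl and Mendelson (2022) for independent copies of a random vector, when their number is large relative to the dimension. For the disjoint blocks in a window, that condition reads $W\gg L^2$. To reach $L\log T$ we have to exploit overlapping blocks, and this is the main technical step (Proposition 5.1).

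Section 2 presents the setting and a uniform Glivenko–Cantelli theorem for overlapping blocks. Section 3 contains the bootstrap results, and Section 4 gives examples. The main proofs are in Section 5 and four auxiliary lemmas are in the Appendix.

**Notation.** $\mathbb H$ is a separable real Hilbert space. Its norm and the Euclidean norm are written $|\cdot|$, and $\|Y\|_p=(E|Y|^p)^{1/p}$. The Mallows distance $d_2(\nu,\nu')$ is the infimum of $\|\xi-\xi'\|_2$ over $\xi\sim\nu$ and $\xi'\sim\nu'$. Laws are denoted by $\mathcal L$, and a star indicates conditioning on the data. The constant $C$ may change between occurrences.

## 2 A uniform Glivenko–Cantelli theorem for locally stationary processes

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. random vectors. Let $Y_t=f(X_{t,T})$, $1\le t\le T$, be $\mathbb H$-valued measurable functions of these innovations, and put $Z_t=Y_t-EY_t$. For a variable $R_t$ attached to time $t$, write
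$$R_t^{(m)}=E(R_t\mid\varepsilon_{t-m},\dots,\varepsilon_{t+m}).$$

**Assumption 1 (Process).** There are companion processes $\widetilde Y_t(u)=G(u,(\varepsilon_{t+j})_{j\in\mathbb Z})$, $u\in[0,1]$, and constants $p>2$, $\vartheta\in(0,1)$, $\varkappa\in(0,1]$ such that, for all $t,T,u,m$,

1. $\|Y_t\|_p+\|\widetilde Y_t(u)\|_p\le C$;
2. $\|Y_t-Y_t^{(m)}\|_1+\|\widetilde Y_t(u)-\widetilde Y_t^{(m)}(u)\|_1\le C\vartheta^m$;
3. $\|Y_t-\widetilde Y_t(u)\|_1\le C(|t/T-u|+1/T)^\varkappa$.

**Remark 2.1.** (i) BL consider $X_{t,T}=\mu(t/T)+\sum_{j\in\mathbb Z}A_{t,T}(j)\varepsilon_{t-j}$ with $E|\varepsilon_0|<\infty$ and $\mu\in C^1$. They assume that, for some $C^1$ functions $A(\cdot,j)$, the quantities $A(u,j)$, $\partial_uA(u,j)$ and $T(A_{t,T}(j)-A(t/T,j))$ are uniformly $O(\vartheta^{|j|})$. For Lipschitz $f$, conditions 2 and 3 then hold with $\varkappa=1$.

(ii) By interpolation with condition 1, conditions 2 and 3 also hold for $\|\cdot\|_2$, with $\vartheta$ replaced by some $\rho\in(0,1)$ and $\varkappa$ by some positive exponent.

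The integers $L=L_T$ and $W=W_T$ are the blocklength and the window. The latter is $TD_T$ in BL.

**Assumption 2 (Rates).** $L\to\infty$, $L\le W$, $L(W/T)^{2\varkappa}\to0$, and $W\ge T^\gamma$ for some $\gamma>2/p$.

The third condition controls the drift of the mean within a window and implies $W=o(T)$. The exponent $2/p$ cannot be lowered (Example 4.3).

A *block* is an integer interval $B\subset[1,T]$ with at most $L$ points. Its admissible shifts form the interval
$$K_B=\{k\in\mathbb Z:\ |k|\le W,\ B+k\subset[1,T]\},$$
and $W<\#K_B\le2W+1$ for large $T$. For $v\in\mathbb R^B$, let $\widehat\nu_{B,v}$ be the empirical distribution of the sums $\sum_{t\in B}v_tY_{t+k}$, $k\in K_B$. Let $\nu_{B,v}$ be the law of $\sum_{t\in B}v_tY_t$.

**Theorem 2.2 (Uniform Glivenko–Cantelli theorem).** *If Assumptions 1 and 2 hold and $L\log T=o(W)$, then*
$$\delta_T:=\max_B\ \sup_{|v|\le1}\ d_2(\widehat\nu_{B,v},\nu_{B,v})\overset{P}{\longrightarrow}0 .$$

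## 3 Locally blockwise bootstrapped sums with arbitrary weights

**Algorithm 1 (Local block bootstrap on a random grid).**

(a) Draw $\tau$ uniformly from $\{0,\dots,L-1\}$. Partition $\{1,\dots,T\}$ into blocks by cutting after every $t\equiv\tau\pmod L$.

(b) Independently for each of these blocks $B$, draw $k_B$ uniformly from $K_B$. Put $X^*_{t,T}=X_{t+k_B,T}$ and $Y_t^*=f(X^*_{t,T})$ for $t\in B$.

(c) For $w\in\mathbb R^T$, estimate the law of $S(w)=\sum_tw_tZ_t$ by the conditional law of
$$S^*(w)=\sum_{t=1}^Tw_t\big(Y_t^*-E^*(Y_t^*\mid\tau)\big).$$

**Remark 3.1.** The centring term is the average of $Y_{t+k}$ over $k\in K_B$. At distance more than $W+L$ from the ends of the sample, it equals $E^*Y_t^*$. In that region, fixing $\tau=0$ gives the algorithm of BL.

The simultaneous error is
$$\Delta_T=\sup_{w\in\mathbb R^T,\ |w|\le1}d_2\big(\mathcal L^*(S^*(w)),\ \mathcal L(S(w))\big).$$

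**Theorem 3.2 (Simultaneous bootstrap consistency).** *Let Assumptions 1 and 2 hold.*

*(i) If $L\log T=o(W)$, then $\Delta_T\to0$ in probability.*

*(ii) Suppose that $\widetilde Y_0(u)$ is not almost surely constant for some $u\in(0,1)$. If $\Delta_T\to0$ in probability, then $L\log T=o(W)$.*

**Remark 3.3.** (i) The threshold is the same for every nondegenerate process, including bounded i.i.d. data.

(ii) Weights may be selected by means of the bootstrap. Let $\mathbb H=\mathbb R$ and consider a $d_2$-Lipschitz functional of the law, such as the standard deviation or an expected shortfall. Minimizing its bootstrap value over any subset of the unit ball gives weights whose true value is within $C\Delta_T$ of the optimum. This concerns the law of the selected sum on an independent path. It is not a statement about coverage after selection.

(iii) For comparison, under Assumptions 1 and 2 the condition $L=o(W)$ already gives $\sup_{|w|\le1}E\,d_2^2(\mathcal L^*(S^*(w)),\mathcal L(S(w)))\to0$. Thus moving the supremum inside costs one factor $\log T$.

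On a fixed grid, the weights must put little mass next to the cuts. Let
$$D_{\tau,m}=\{t:\ t\equiv\tau-j\ (\mathrm{mod}\ L)\text{ for some }0\le j<2m\}.$$

**Theorem 3.4 (Fixed grid).** *Let Assumptions 1 and 2 hold with $L\log T=o(W)$, and run Algorithm 1 with $\tau=0$. Let $\mathcal W_T$ be subsets of the unit ball such that $\sup_{w\in\mathcal W_T}\sum_{t\in D_{0,m}}w_t^2\to0$ for every $m$. Then*
$$\sup_{w\in\mathcal W_T}d_2\big(\mathcal L^*(S^*(w)),\mathcal L(S(w))\big)\overset{P}{\longrightarrow}0.$$

If $w$ is supported on an interval of length $d\ge L$ and $|w_t|\le Cd^{-1/2}$, the sum over $D_{0,m}$ is $O(m/L)$. Hence the fixed grid is valid for the usual kernel weights, simultaneously over all locations and all bandwidths of at least $L/T$.

## 4 Examples

**Example 4.1 (Sums indexed by functions).** Let $X_{t,T}$ be as in Remark 2.1(i).

For empirical characteristic functions, take $Y_t=e^{i\langle\cdot,X_{t,T}\rangle}$ in $L^2(\pi)$, where $\pi$ is a finite measure with finite second moment. This is a bounded Lipschitz function of $X_{t,T}$. Assumption 1 therefore holds with $\varkappa=1$ and every $p$, so any $\gamma>0$ is allowed, although the innovations need only a first moment.

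The supremum norm over a compact interval $\mathcal S$ is covered too. Let $Y_t=f(\cdot,X_{t,T})$, where
$$|f(s,x)-f(s,x')|\le C|x-x'|,\qquad |f(s,x)-f(s',x)|\le g(x)|s-s'|.$$
Assume one of the following, uniformly over $X_{t,T}$ and its companion processes:

(a) $f(s_0,X)$, for some $s_0$, and $g(X)$ have bounded moments of order $2+\delta$;

(b) $f$ is bounded and $g(X)$ has bounded moments of order $1+\delta/2$.

Take $1/2<\beta<\beta'<1$, and let $\mathbb H$ be the Sobolev space $H^\beta(\mathcal S)$. Then
$$\|h\|_\infty\le C|h|_{\mathbb H}\le C\|h\|_\infty^{1-\beta'}\big(\|h\|_\infty+|h|_{\rm Lip}\big)^{\beta'}.$$
Hölder's inequality gives conditions 2 and 3 with $\varkappa=1-\beta'$. For condition 2, compare $X_{t,T}$ with the copy obtained by resampling the innovations outside $[t-m,t+m]$. Condition 1 holds with $p=2+\delta$ in case (a). In case (b) it holds with $p=(1+\delta/2)/\beta'$, which exceeds 2 for $\beta'$ close to $1/2$. Theorem 3.2(i) thus yields simultaneous consistency in $C(\mathcal S)$. We do not claim this for general Lipschitz classes with a higher-dimensional index set.

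**Example 4.2 (A fixed grid can fail).** Let $Y_t=X_{t,T}=\varepsilon_t+\varepsilon_{t-1}$ with standard normal innovations, and let $L=\lfloor T^{1/20}\rfloor$ and $W=\lceil T^{1/3}\rceil$. Put weight $d_T^{-1/2}$ on the points $iL$ and $iL+1$ with $T/4\le iL\le3T/4$, where $d_T\sim T/L$ is the number of these points. All other weights are zero. The assumptions of Theorems 3.3 and 3.4 of BL hold with $\delta=1/4$. (We use the numbering of their 2022 preprint.)

For $L\ge3$, the $d_T/2$ sums $Y_{iL}+Y_{iL+1}$ are independent with variance 6, so $S(w)\sim\mathcal N(0,3)$. The fixed grid separates every one of these pairs. Two weighted points in the same block are $L-1$ apart, and they are uncorrelated under any common shift. Hence
$$E\,E^*S^*(w)^2\le\sum_tw_t^2\operatorname{Var}(Y_t)=2.$$
Weak convergence in probability of the bootstrap law to $\mathcal N(0,3)$ would force the lower limit of the left side to be at least 3. The conclusion of those theorems therefore fails here. The step affected is the $O(L_T^{-1})$ bound for block boundaries in the proof of Lemma A.11 of BL. Theorem 3.4 above supplies a sufficient additional condition, while with a random grid Theorem 3.2 applies to this example.

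**Example 4.3 (Windows that are too short).** Let $0<\gamma<2/p$ and $W=\lceil T^\gamma\rceil$, and choose $p<p'<2/\gamma$. Let the $Y_t$ be i.i.d. and symmetric with $P(|Y_t|>y)=y^{-p'}$ for $y\ge1$. For the $t$-th coordinate vector, $T/4\le t\le3T/4$, the bootstrap variance is at least $(Y_t-Y_{t+1})^2/(4W+2)$. The maximum of this bound over $t$ is of order $T^{2/p'-\gamma}$. Thus $\Delta_T\to\infty$ in probability, whatever $L\le W$ is used.

## 5 Proofs of the main results

We begin with bounded, finitely dependent data on a cycle. A union bound over all filters is too crude, because filters with concentrated spectrum have poor concentration. We therefore split the transfer function into layers according to its size, a device familiar from sparse recovery.

The number of layers is unbounded, so their errors cannot simply be added. We move each layer slightly, within its own frequency bands, until its first-order interaction with the previous layers vanishes. These corrections are orthogonal, and the remaining errors are of second order.

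**Proposition 5.1.** *Let $x_k=F(\varepsilon_{k-m},\dots,\varepsilon_{k+m})$, $k\in\mathbb Z/N\mathbb Z$, where the $N$ independent innovations are indexed modulo $N$, the function $F$ is real and bounded, and $Ex_k=0$. For $v\in\mathbb R^L$ put $(v\star x)_k=\sum_{j=1}^Lv_jx_{j+k}$.*

*For every $\eta>0$ there is $c=c(\eta,m,\sup|F|)>0$ with the following property. If $N=MQ$ for integers with $L\le cQ$ and $\log Q\le cM$, then, with probability at least $1-e^{-cM}$, all $v$ with $|v|\le1$ satisfy*
$$\Big|\frac1N\sum_ke^{i(v\star x)_k}-Ee^{i(v\star x)_0}\Big|\le\eta,\qquad \frac1N\sum_k(v\star x)_k^2\le E(v\star x)_0^2+\eta .$$

*Proof.* Regard $\mathbb C^N$ as a real Hilbert space with $|z|_N^2=N^{-1}\sum_k|z_k|^2$, and define $|\cdot|_Q$ on $\mathbb C^Q$ in the same way. The function
$$\Phi(z)=N^{-1}\sum_k\exp(i\operatorname{Re}z_k)$$
is 1-Lipschitz. Fix a small $\theta\in(0,1)$. The constants $C,C_*,c_0,c_1$ depend only on $m$ and $\sup|F|$. The constant $c\le\theta$ is chosen last. Making it small forces $Q/L$ and $M/\log Q$ to be large.

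*Step 1: frequency bands.* For $0\le a<Q$, let $P_a$ be the orthogonal projection onto the complex span of the characters $(e^{2\pi ilk/N})_k$ with $aM\le l<(a+1)M$. For $g\in\mathbb C^Q$ put $\Gamma_g=\sum_ag_aP_a$.

The covariance matrix of $x$ has bounded operator norm, so $s_a^2:=E|P_ax|_N^2\le C/Q$. By Lemma A.4, the event
$$\Omega_0=\{|P_ax|_N\le s_a+\theta Q^{-1/2}\text{ for all }a\}$$
satisfies $P(\Omega_0^c)\le CQe^{-c_0\theta^2M}$. On $\Omega_0$, orthogonality and Minkowski's inequality give, for all $g$ and some $C_*\ge1$,
$$|\Gamma_gx|_N\le(E|\Gamma_gx|_N^2)^{1/2}+\theta|g|_Q\le C_*|g|_Q.\tag{5.1}$$

The filter $v$ has transfer function $\widehat v(\lambda)=\sum_jv_je^{ij\lambda}$. Obtain $g_a$ from $\widehat v(2\pi a/Q)$ by rounding its real and imaginary parts towards zero to multiples of $1/Q$. Parseval's identity gives $|g|_Q\le1$. In particular, a pair $(a,g_a)$ has at most $9Q^4$ possible values.

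Let $\omega_a$ be the supremum of $|\widehat v-g_a|$ on $[2\pi a/Q,2\pi(a+1)/Q]$. It is at most $2/Q$ plus the integral of $|\widehat v'|$ over this interval. Since $\int_0^{2\pi}|\widehat v'|^2\le2\pi L^2$, the Cauchy–Schwarz inequality gives $|\omega|_Q\le9L/Q$. Therefore
$$|v\star x-\Gamma_gx|_N\le|\Gamma_\omega x|_N\le C\theta,\tag{5.2}$$
where the last bound holds both on $\Omega_0$ and in root mean square. By cyclic stationarity, $E|v\star x|_N^2=E(v\star x)_0^2\le C$. For small $\theta$, (5.1) and (5.2) now give the second assertion on $\Omega_0$.

*Step 2: layers.* Let $r=\lceil\theta^{-2}\rceil$, and let $A\ge3$ be an integer to be chosen in terms of $\theta$. Give the coordinates of $g$ the ranks $1,\dots,Q$ in order of decreasing modulus.

For $l\in\{1,\dots,r\}$ put $n_j=A^{l+jr}$, $j\ge0$, and call the rank intervals $[n_j,An_j)$ *gaps*. Gaps belonging to different $l$ are disjoint. We can therefore choose $l=l(g)$ so that its gaps contribute at most $\theta^2$ to $|g|_Q^2$.

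Let $G_0$ consist of the coordinates of rank below $n_0$. For $j\ge1$, let $G_j$ consist of those with rank in $[An_{j-1},n_j)$. With $n_{-1}=1$, let $\alpha_j^2$ be the contribution of the ranks in $[n_{j-1},n_j)$ to $|g|_Q^2$. Thus $\sum_j\alpha_j^2\le1$. We retain only the initial indices $j=0,\dots,J$ for which $G_j\neq\emptyset$ and $\alpha_j>0$. Put
$$\Gamma_j=\sum_{a\in G_j}g_aP_a,\qquad V_j=\Gamma_jx,\qquad\mathcal E_j=\operatorname{range}\sum_{a\in G_j}P_a,$$
and let $\ell_0=1$ and $\ell_j=(A-1)n_{j-1}$ for $j\ge1$. The gap preceding $G_j$ contains $\ell_j$ coefficients, each at least as large as those in $G_j$. Hence
$$\|\Gamma_j\|_{\rm op}^2\le Q\alpha_j^2/\ell_j,\tag{5.3}$$
and this also holds for $j=0$. On $\Omega_0$, (5.1) gives
$$|V_j|_N\le C_*\alpha_j,\qquad\Big|\Gamma_gx-\sum_jV_j\Big|_N\le C_*\theta.\tag{5.4}$$

*Step 3: deterministic nets.* Start with $\mathcal U_{-1}=\{0\}$. For $U\in\mathcal U_{j-1}$, define
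$$\mathcal E_j(U)=\Big\{z\in\mathcal E_j:\ \sum_ke^{i\operatorname{Re}U_k}\operatorname{Re}z_k=0\Big\}.$$
This is a real subspace of $\mathcal E_j$ of codimension at most two. By a fixed rule, choose a $\theta\alpha_j$-net $\mathcal N_j(U)$ in its ball of radius $C_*\alpha_j$, with at most $(3C_*/\theta)^{2M\#G_j}$ points. Set
$$\mathcal U_j=\{U+z:\ U\in\mathcal U_{j-1},\ z\in\mathcal N_j(U)\}.$$
Then
$$\log\#\mathcal U_{j-1}\le\frac{2\log(3C_*/\theta)}{A-1}\,M\ell_j.\tag{5.5}$$

The objects $\mathcal U_{j-1},\mathcal E_j,\Gamma_j,\alpha_j$ are determined by $l$ and the ordered list of pairs $(a,g_a)$ of rank below $n_j$. Call these data a *$j$-configuration*. Since $n_j\le A^r\ell_j$, there are at most $r(9Q^4)^{A^r\ell_j}$ of them.

*Step 4: concentration.* Put $\psi(s)=e^{is}-1-is$ and $\psi_j=E\psi(\operatorname{Re}V_{j,0})$. Fix a $j$-configuration and $U\in\mathcal U_{j-1}$, and consider the inequalities
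$$\operatorname{dist}(V_j,\mathcal E_j(U))\le\theta\alpha_j,\qquad
\Big|\frac1N\sum_ke^{i\operatorname{Re}U_k}\psi(\operatorname{Re}V_{j,k})-\psi_j\Phi(U)\Big|\le\theta\alpha_j^2.\tag{5.6}$$
We claim that the probability that $\Omega_0$ occurs and (5.6) fails is at most $C\exp(-c_1\theta^2M\ell_j)$.

The distance is the Euclidean norm of at most two real coordinates of $V_j$. These are centred linear functions of $x$, so (5.3) and Lemma A.4 prove the claim for the first inequality.

In the second inequality, the average has expectation $\psi_j\Phi(U)$, because $V_j$ is cyclically stationary. Let $y=\alpha_j^{-1}\operatorname{Re}V_j$. By (5.3), the map $x\mapsto y$ is $(Q/\ell_j)^{1/2}$-Lipschitz. Divide the average by $\alpha_j^2$. Since $|\psi''|=1$, adding and subtracting $|y|_N^2/2$ writes both its real and its imaginary part as a difference of two functions of the form
$$H(y)=N^{-1}\sum_kh_k(y_k),\qquad h_k(0)=h_k'(0)=0,\quad0\le h_k''\le2 .$$

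We use a convex extension, as in Adamczak (2015). Let $\widetilde H$ be the supremum of the tangent planes of $H$ at points of the ball $|y|_N\le C_*$. Then $\widetilde H$ is convex and $2C_*$-Lipschitz, it agrees with $H$ on that ball, and $0\le\widetilde H\le H\le|y|_N^2$. We always have $|y|_N^2\le CQ$, and $|y|_N\le C_*$ on $\Omega_0$. For small $c$, it follows that
$$0\le EH(y)-E\widetilde H(y)\le CQ\,P(\Omega_0^c)\le\theta/8 .$$
Applying Lemma A.4 with deviation $\theta/8$ to each of the four functions $\widetilde H$ proves the claim.

Now choose $A$ so large that the right side of (5.5) is at most $c_1\theta^2M\ell_j/4$. Then take $c$ so small that $A^r\log(9Q^4)\le c_1\theta^2M/4$. Let $\Omega_1$ be the event that $\Omega_0$ occurs and (5.6) holds for all $j$, all $j$-configurations and all $U\in\mathcal U_{j-1}$. Since $\ell_j\ge j+1$, after decreasing $c$ again we have
$$P(\Omega_1^c)\le CQe^{-c_0\theta^2M}+Cr\sum_{j\ge0}e^{-c_1\theta^2M\ell_j/2}\le\min(\theta,e^{-cM}).$$

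*Step 5: telescoping.* Work on $\Omega_1$, take any $v$, and set $U_{-1}=0$. Given $U_{j-1}\in\mathcal U_{j-1}$, project $V_j$ onto $\mathcal E_j(U_{j-1})$. Let $z_j$ be a point of $\mathcal N_j(U_{j-1})$ nearest to this projection, and put $U_j=U_{j-1}+z_j\in\mathcal U_j$. By (5.4) and (5.6), $|z_j-V_j|_N\le2\theta\alpha_j$. The spaces $\mathcal E_j$ are orthogonal, so
$$\Big|U_J-\sum_jV_j\Big|_N\le2\theta.\tag{5.7}$$

By the definition of $\mathcal E_j(U_{j-1})$, the linear term vanishes in the expansion
$$\Phi(U_j)=\Phi(U_{j-1})+\frac1N\sum_ke^{i\operatorname{Re}U_{j-1,k}}\,\psi(\operatorname{Re}z_{j,k}).$$
Using $|\psi(s)-\psi(s')|\le|s-s'|(|s|+|s'|)$, the Cauchy–Schwarz inequality and (5.6), we obtain
$$|\Phi(U_j)-(1+\psi_j)\Phi(U_{j-1})|\le(1+4C_*)\theta\alpha_j^2 .$$
Here $1+\psi_j=E\exp(i\operatorname{Re}V_{j,0})$ has modulus at most one. The nonrandom number $\chi(v)=\prod_j(1+\psi_j)$ therefore satisfies $|\Phi(U_J)-\chi(v)|\le C\theta$. Together with (5.2), (5.4) and (5.7), this gives
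$$|\Phi(v\star x)-\chi(v)|\le C\theta\qquad\text{on }\Omega_1,\text{ for all }|v|\le1 .$$
Since $P(\Omega_1^c)\le\theta$, taking expectations yields $|E\Phi(v\star x)-\chi(v)|\le C\theta$. The first assertion follows by choosing $\theta$ small. ∎

**Proof of Theorem 2.2.** By Assumption 1,
$$\Big|\sum_{t\in B}v_t(EY_{t+k}-EY_t)\Big|\le C\sqrt L\,(W/T)^\varkappa\to0\tag{5.8}$$
uniformly in $B$, $|v|\le1$ and $k\in K_B$. We may thus replace $Y$ by $Z$ in both $\widehat\nu_{B,v}$ and $\nu_{B,v}$.

Fix $\epsilon\in(0,1)$ and $u\in[0,1]$. Let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace of $\mathbb H$, followed by the metric projection onto a centred ball. Put
$$\zeta_t=\big(\Pi\widetilde Y_t(u)\big)^{(m)}-E\,\Pi\widetilde Y_t(u).$$
Choose $\Pi$ and $m$ so that $\|\widetilde Y_t(u)-E\widetilde Y_t(u)-\zeta_t\|_2\le\epsilon^2/2$. By Remark 2.1(ii), there is $h>0$ such that
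$$R_t=(Z_t-\zeta_t)\,1\{|t/T-u|\le2h\}$$
satisfies $\|R_t\|_2\le\epsilon^2$ for large $T$.

The array $R$ is regular in the sense of the Appendix, with constants independent of $\epsilon,u,\Pi,m$. Indeed, $\Pi$ is 1-Lipschitz with $\Pi0=0$, conditional expectation is the best $L^2$ approximation, and the conditional expectations for different $m$ commute.

Consider the blocks containing a point $t$ with $|t/T-u|<h$. For large $T$, replacing $Z$ by $\zeta$ moves $\nu_{B,v}$ by at most $C\epsilon$ in $d_2$, by Lemma A.1. With probability tending to one, it also moves all the $\widehat\nu_{B,v}$ by at most $C\epsilon$, by Lemma A.2.

It remains to treat $\zeta$. Fix $B$, let $n=\#K_B$, and put
$$Q=\big\lceil\sqrt{WL/\log T}\,\big\rceil,\qquad M=\lceil(n+L+2m)/Q\rceil,\qquad N=MQ .$$
Uniformly in $B$, we have $L=o(Q)$, $\log T=o(M)$ and $N/n\to1$. The variables entering $\widehat\nu_{B,v}$ involve at most $N$ consecutive innovations. Their joint law is therefore unchanged if the innovations are indexed modulo $N$.

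The sums $\sum_tv_t\zeta_t$ have uniformly bounded fourth moments, as is seen by splitting them into $2m+1$ sums of independent bounded variables. Let $\Theta$ and $\eta$ be given by Lemma A.3. Apply Proposition 5.1, with a sufficiently small fraction of $\eta$, to $\langle s,\zeta_t\rangle$ for $s\in\Theta$ and to each coordinate of $\zeta_t$. Passing from $N$ shifts to $n$ shifts changes the empirical characteristic function by $o(1)$. It increases the empirical second moment by a factor of at most $N/n$.

Lemma A.3 now gives $\sup_{|v|\le1}d_2(\widehat\nu_{B,v},\nu_{B,v})\le\epsilon$ for the process $\zeta$, outside an event of probability $O(e^{-cM})=o(T^{-2})$. There are at most $T^2$ blocks, and finitely many intervals $(u-h,u+h)$ cover $[0,1]$. Hence $P(\delta_T>C\epsilon)\to0$, with $C$ independent of $\epsilon$. ∎

**Proof of Theorems 3.2(i) and 3.4.** Fix $\tau$ and $|w|\le1$, and let $w_B$ be the restriction of $w$ to a block $B$ of the grid. Let $S^\tau(w)$ be the sum of independent copies of the block sums $\sum_{t\in B}w_tZ_t$.

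Centring does not increase $d_2$. Coupling the blocks independently, as in Bickel and Freedman (1981), therefore gives
$$d_2^2\big(\mathcal L^*(S^*(w)\mid\tau),\mathcal L(S^\tau(w))\big)\le\sum_Bd_2^2(\widehat\nu_{B,w_B},\nu_{B,w_B})\le\delta_T^2.\tag{5.9}$$

The variable $S'=\sum_{t\notin D_{\tau,m}}w_tZ_t^{(m)}$ has independent block sums. Lemma A.1, applied to $Z-Z^{(m)}$ and to $Z^{(m)}$, yields
$$\|S(w)-S'\|_2^2\le C\Big(\rho^m+\sum_{t\in D_{\tau,m}}w_t^2\Big).$$
Applied block by block, it gives the same bound for $d_2^2(\mathcal L(S^\tau(w)),\mathcal L(S'))$. Hence
$$d_2^2\big(\mathcal L^*(S^*(w)\mid\tau),\mathcal L(S(w))\big)\le2\delta_T^2+C\Big(\rho^m+\sum_{t\in D_{\tau,m}}w_t^2\Big).$$
Theorem 3.4 follows by taking $\tau=0$ and letting first $T$ and then $m$ tend to infinity.

Each $t$ belongs to $D_{\tau,m}$ for at most $2m$ values of $\tau$. Since $d_2^2$ is convex under mixtures, averaging over $\tau$ gives
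$$\Delta_T^2\le2\delta_T^2+C(\rho^m+m/L).$$
This proves Theorem 3.2(i). ∎

**Proof of Remark 3.3(iii).** For fixed $(B,v)$, the replacement of $Z$ by $\zeta$ costs at most $C\epsilon$ in root mean square, by Lemma A.1. For $\zeta$, the empirical characteristic function and second moment are unbiased averages of $(L+2m)$-dependent variables, and they have variance $O(L/W)$. Moreover, $E\,d_2^4(\widehat\nu_{B,v},\nu_{B,v})$ is bounded for $\zeta$. Lemma A.3, followed by $\epsilon\to0$, gives $\sup_{B,v}E\,d_2^2(\widehat\nu_{B,v},\nu_{B,v})\to0$ for the original process. Take expectations in the first inequality of (5.9) and conclude as above. ∎

**Proof of Theorem 3.2(ii).** As in the law of Erdős and Rényi (1970), we show that some window is atypical. Suppose that $\Delta_T\to0$ in probability, but that $\kappa=L/W$ satisfies $\kappa\log T\ge c_2>0$ along a subsequence. We work along this subsequence.

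After projecting onto a unit vector, we may assume that $\mathbb H=\mathbb R$ and $\operatorname{Var}\widetilde Y_0(u)>0$. The covariances of $\widetilde Y(u)$ decay geometrically, by the proof of Lemma A.1. Its spectral density $\varphi$ is therefore continuous and positive at some $\lambda\in(0,\pi)$.

For large $T$ we have $L\ge c_2T^\gamma/\log T$ and $T/W\ge\sqrt L$. Thus $n=\lceil T^{\gamma/4}\rceil$ satisfies $nW=o(T)$. Choose intervals $I_1,\dots,I_n$ of length $\ell=\lfloor L/2\rfloor$, at mutual distance at least $3W$ and all within $o(T)$ of $uT$. Put
$$w^i_t=\ell^{-1/2}\cos(\lambda t)\,1\{t\in I_i\},\qquad\sigma_i=\|S(w^i)\|_2\le C.$$
The bootstrap variance of $S^*(w^i)$ is $q_i(Y)^2$, where
$$q_i(z)^2=\frac1L\sum_\tau\sum_B\operatorname{Var}_k\Big(\sum_{t\in B}w_t^iz_{t+k}\Big),\qquad z\in\mathbb R^T,$$
and $k$ is uniform on $\{-W,\dots,W\}$. Each $q_i$ is a Hilbert seminorm that involves only the coordinates within distance $W$ of $I_i$.

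Let $m=\lceil\log^2T\rceil$ and $Z'=Z^{(m)}$. Young's inequality and Lemma A.1, respectively, give
$$q_i(z)^2\le\kappa|z|^2,\qquad E\,q_i(Z'1_F)^2\le C\,\#F/W\quad\text{for }F\subset\{1,\dots,T\}.\tag{5.10}$$
We also have, for some $c_3>0$,
$$q_i(z)^2\ge c_3\,\kappa\,\langle w^i,z\rangle^2\qquad\text{if $z$ is supported on }I_i.\tag{5.11}$$
To see this, note that $I_i$ lies in a single block for at least half of the values of $\tau$. The sequence $y_k=\sum_tw_t^iz_{t+k}$ vanishes for $|k|\ge\ell$, hence for at least half of the shifts. Thus $\operatorname{Var}_k(y_k)\ge\sum_ky_k^2/(4W+2)$. Finally,
$$2\ell\sum_ky_k^2\ge\Big|\sum_ky_ke^{\mathrm i\lambda k}\Big|^2=\Big|\sum_tw_t^ie^{-\mathrm i\lambda t}\Big|^2\Big|\sum_tz_te^{\mathrm i\lambda t}\Big|^2\ge\ell^2|w^i|^4\langle w^i,z\rangle^2,$$
and $|w^i|^2\to1/2$ uniformly in $i$. This proves (5.11).

We have $|q_i(Y)-\sigma_i|\le\Delta_T$. Moreover, $\max_iq_i(EY)\to0$ by (5.8), and $\max_iq_i(Z-Z')\le|Z-Z'|\to0$ in probability. So there is a sequence $\epsilon_T\to0$ with
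$$P\big(\max_i|q_i(Z')-\sigma_i|>\epsilon_T\big)\to0 .$$
The $q_i(Z')$ are independent, so the sum of the $n$ individual probabilities also tends to zero. Choose $i$ for which this probability is at most $T^{-\gamma/4}$, and drop the index $i$.

Let $Z^{\rm in}$ be the restriction of $Z'$ to $I$, and $Z^{\rm out}$ its restriction to the points at distance more than $2m$ from $I$. These two vectors are independent. By (5.10) and Markov's inequality, the remaining $4m$ coordinates have seminorm at most $T^{-\gamma/4}$, except with probability $o(T^{-\gamma/4})$. Hence, for another sequence $\epsilon_T'\to0$,
$$P\big(|q(Z^{\rm in}+Z^{\rm out})^2-\sigma^2|>\epsilon_T'\big)\le2T^{-\gamma/4}.\tag{5.12}$$

By Lemma A.1, we may replace $Z'_t$ on $I$ by the centred $\widetilde Y_t(u)$ when computing the limit of $s^2=\operatorname{Var}\langle w,Z^{\rm in}\rangle$. This gives $s^2\to\pi\varphi(\lambda)>0$.

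We use Theorem 2.6 of Chen and Shao (2004). For centred $2m$-dependent variables $\xi_t$ whose sum has variance one, and for $2<p_0\le3$, it bounds the Kolmogorov distance of the sum from $\mathcal N(0,1)$ by $Cm^{p_0-1}\sum_tE|\xi_t|^{p_0}$. With $p_0=\min(p,3)$, the bound for $\langle w,Z^{\rm in}\rangle/s$ is at most $Cm^2\ell^{1-p_0/2}\le T^{-\beta_0}$ for some $\beta_0>0$.

Fix $0<\beta<\min(\beta_0,\gamma/4)$. The normal tail at $\sqrt{\beta\log T}$ is $T^{-\beta/2+o(1)}$, so for large $T$ the event
$$\mathcal A=\big\{\langle w,Z^{\rm in}\rangle\ge s\sqrt{\beta\log T}\big\}$$
has probability at least $T^{-\beta}$. Let $\widetilde P=P(\cdot\mid\mathcal A)$. The event in (5.12) still has probability tending to zero under $\widetilde P$. Under both measures, $Z^{\rm out}$ has the same law and is independent of $Z^{\rm in}$.

Given $Z^{\rm in}$, the cross term in $q(Z^{\rm in}+Z^{\rm out})^2$ is a linear function of $Z^{\rm out}$. By (5.10), its coefficient vector has norm at most $2\sqrt\kappa\,q(Z^{\rm in})$. Lemma A.1 and (5.12) therefore show that, under both $P$ and $\widetilde P$,
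$$q(Z^{\rm in})^2+O_P(\sqrt\kappa)\,q(Z^{\rm in})+q(Z^{\rm out})^2-\sigma^2=o_P(1).\tag{5.13}$$

Under $P$ we have $q(Z^{\rm in})^2=O_P(\kappa)$ by (5.10). Hence
$$q(Z^{\rm out})^2-\sigma^2=O_P(\kappa)+o_P(1)=o_P(\kappa\log T).$$
This is a statement about the law of $Z^{\rm out}$, so it also holds under $\widetilde P$. Then (5.13) gives $q(Z^{\rm in})^2=o_{\widetilde P}(\kappa\log T)$. But (5.11) gives $q(Z^{\rm in})^2\ge c_3s^2\beta\,\kappa\log T$ on $\mathcal A$, a contradiction. ∎

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.

Bartl, D. and Mendelson, S. (2022). Structure preservation via the Wasserstein distance. arXiv:2209.07058.

Beering, C. and Leucht, A. (2022). A bootstrap functional central limit theorem for time-varying linear processes. arXiv:2209.15263.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

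Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 495–500.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32, 1985–2028.

Dette, H. and Wu, W. (2022). Prediction in locally stationary time series. *J. Bus. Econom. Statist.* 40. arXiv:2001.00419.

Dowla, A., Paparoditis, E. and Politis, D. N. (2013). Local block bootstrap inference for trending time series. *Metrika* 76, 733–764.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23, 103–111.

Heinrichs, F. and Rodríguez, L.-A. (2026). A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

McMurry, T. L. and Politis, D. N. (2010). Banded and tapered estimates for autocovariance matrices and the linear process bootstrap. *J. Time Series Anal.* 31, 471–482.

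Palm, N. and Nagler, T. (2025). Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.

Paparoditis, E. and Politis, D. N. (2002). Local block bootstrap. *C. R. Math.* 335, 959–962.

Politis, D. N. and Romano, J. P. (1994). The stationary bootstrap. *J. Amer. Statist. Assoc.* 89, 1303–1313.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 73–205.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* 40, 466–493.

## A Appendix

### A.1 Auxiliary results on second moments

Call an array $(R_t)_{t\le T}$ of centred $\mathbb H$-valued functions of the innovations *regular* if
$$\|R_t\|_p\le C_1\quad\text{and}\quad\|R_t-R_t^{(m)}\|_2\le C_1\rho^m\qquad\text{for all }t,T\text{ and }m\ge0 .$$
The arrays $Z$, $Z^{(m)}$ and $Z-Z^{(m)}$ are regular, uniformly in $m$. In this subsection, $C$ depends only on $C_1,\rho,p$.

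**Lemma A.1.** *Let $R$ be regular with $\max_t\|R_t\|_2\le\epsilon^2$. For bounded linear operators $\Lambda_t$ from $\mathbb H$ into a Hilbert space,*
$$E\Big|\sum_t\Lambda_tR_t\Big|^2\le C\epsilon^2\sum_t\|\Lambda_t\|_{\rm op}^2 .$$

*Proof.* For $s\ne t$ let $m=\lfloor(|s-t|-1)/2\rfloor$. The variables $R_s^{(m)}$ and $R_t^{(m)}$ are independent and centred. Substituting them for $R_s$ and $R_t$, one at a time, gives
$$|E\langle\Lambda_sR_s,\Lambda_tR_t\rangle|\le2C_1\epsilon^2\rho^m\|\Lambda_s\|_{\rm op}\|\Lambda_t\|_{\rm op}.$$
The diagonal terms are at most $C_1\epsilon^2\|\Lambda_t\|_{\rm op}^2$. Summing over $s$ and $t$ proves the lemma. ∎

Extend $R$ by zero outside $[1,T]$, and define a seminorm by
$$[R]^2=\sup_{K}\ \sup_{|v|\le1}\ \frac1W\sum_{k\in K}\Big|\sum_{j=1}^Lv_jR_{j+k}\Big|^2,$$
where $K$ runs over the integer intervals with at most $2W+1$ points.

**Lemma A.2.** *Let Assumption 2 hold with $L\log T=o(W)$, and fix $\epsilon>0$. If $R$ is regular and $\max_t\|R_t\|_2\le\epsilon^2$ for large $T$, then $P([R]>C\epsilon)\to0$.*

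*Proof.* Let $m=\lceil\log^2T\rceil$ and $b=T^\beta$ with $1/p<\beta<\gamma/2$. Let $R_t'$ be the centred version of $R_t^{(m)}1\{|R_t^{(m)}|\le b\}$.

With probability tending to one, $|R_t^{(m)}|\le b$ and $|R_t-R_t^{(m)}|\le1/T$ for all $t$. On that event,
$$[R-R']\le\sqrt{3L}\,\max_t|R_t-R_t'|\le\sqrt{3L}\,(T^{-1}+Cb^{1-p})\to0,$$
because $\beta(p-1)>1/2$. The array $R^{(m)}-R'$ is centred and $2m$-dependent, with second moments at most $Cb^{2-p}=o(1/m)$. The bound of Lemma A.1 therefore holds for $R'$ when $T$ is large.

As in Xiao and Wu (2012), we pass to the frequency domain. Cut $\mathbb Z$ into consecutive intervals $I_a$ of length $L$, and put $\widehat R_a(\lambda)=\sum_{t\in I_a}R_t'e^{it\lambda}$ in the complexification of $\mathbb H$. Each set $\{k+1,\dots,k+L\}$ meets at most two of the $I_a$. The sequence $k\mapsto\sum_jv_j(R'1_{I_a})_{j+k}$ is supported on $2L-1$ consecutive integers and has Fourier transform $\overline{\widehat v}\,\widehat R_a$. Parseval's identity at the $2L$ frequencies $\lambda=\pi l/L$ gives
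$$[R']^2\le\frac2W\max_{\mathcal J}\max_\lambda\sum_{a\in\mathcal J}|\widehat R_a(\lambda)|^2.$$
Here $\mathcal J$ runs over at most $2T$ sets of $\lfloor5W/L\rfloor$ consecutive indices.

Fix $\mathcal J$ and $\lambda$, and regard $(\widehat R_a(\lambda))_{a\in\mathcal J}$ as one vector in a real Hilbert space. Cut time into pieces of length $2m$, and treat the odd and the even pieces separately. Each family contributes a sum $\Xi=\sum_i\xi_i$ of independent centred vectors with $|\xi_i|\le4mb$. The bound of Lemma A.1 gives
$$E|\Xi|^2\le C\epsilon^2W,\qquad\varsigma^2:=\sup_{|h|\le1}E\langle h,\Xi\rangle^2\le C\epsilon^2\sup_{|h|\le1}\sum_aL|h_a|^2\le C\epsilon^2L .$$
By Talagrand's inequality in the form of Bousquet (2002), for every $y>0$ the bound
$$|\Xi|\le C\big(E|\Xi|+\varsigma\sqrt y+y\max_i\|\xi_i\|_\infty\big)$$
holds with probability at least $1-e^{-y}$. Take $y=3\log T$ and use a union bound over $\mathcal J$, $\lambda$ and the two families. With probability tending to one,
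$$[R']\le C\epsilon\big(1+\sqrt{L\log T/W}\big)+C\,mb\log T/\sqrt W=C\epsilon+o(1).\qquad∎$$

### A.2 Auxiliary results on distributions

**Lemma A.3.** *For $d'\in\mathbb N$, $C_2<\infty$ and $\epsilon>0$, there are $\eta>0$ and a finite set $\Theta\subset\mathbb R^{d'}$ with the following property. Let $\nu,\nu'$ be laws on $\mathbb R^{d'}$ whose characteristic functions differ by at most $\eta$ on $\Theta$. If*
$$\int|y|^4d\nu\le C_2\quad\text{and}\quad\int|y|^2d\nu'\le\int|y|^2d\nu+\eta,$$
*then $d_2(\nu,\nu')\le\epsilon$.*

*Proof.* Otherwise there are counterexamples $(\nu_n,\nu_n')$ with $\eta=1/n$ and with $\Theta$ the first $n$ points of an enumeration of $\mathbb Q^{d'}$. Both sequences are tight, so they converge weakly along a subsequence. The two limits have the same characteristic function and hence coincide.

The second moments of $\nu_n$ converge to that of the limit, by uniform integrability. So do those of $\nu_n'$, by Fatou's lemma and the assumed upper bound. Weak convergence together with convergence of second moments is equivalent to convergence in $d_2$. Hence $d_2(\nu_n,\nu_n')\to0$ along the subsequence, a contradiction. ∎

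**Lemma A.4.** *Let $x$ be as in Proposition 5.1. If $H:\mathbb R^N\to\mathbb R$ is convex and $\Lambda$-Lipschitz for $|\cdot|_N$, then*
$$P(|H(x)-EH(x)|>s)\le C\exp(-c_0Ns^2/\Lambda^2),\qquad s>0,$$
*where $C$ and $c_0>0$ depend only on $m$ and $\sup|F|$.*

*Proof.* We use the following form of Talagrand's (1995) convex distance inequality; see Ledoux (2001, Section 4.2). Let $\Psi$ be a function on a product probability space. Suppose that for every $\omega$ there is a nonnegative vector $a(\omega)$ of Euclidean norm at most $\sigma$ such that
$$\Psi(\omega)-\Psi(\omega')\le\sum_ia_i(\omega)1\{\omega_i\ne\omega_i'\}\qquad\text{for all }\omega'.$$
Then $P(|\Psi-\operatorname{med}\Psi|>s)\le4e^{-s^2/(4\sigma^2)}$.

Let $\omega$ be the vector of innovations and $\Psi(\omega)=H(x(\omega))$. A Euclidean subgradient $g$ of $H$ at $x(\omega)$ satisfies $|g|\le\Lambda/\sqrt N$. By convexity, the hypothesis holds with
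$$a_i=2\sup|F|\sum_{|j|\le m}|g_{i+j}|,\qquad\sigma=2(2m+1)\sup|F|\,\Lambda/\sqrt N .$$
Integrating the tail bound shows that the mean and the median differ by at most $C\sigma$. The assertion follows. ∎
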